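# Quasi-Monte Carlo Error Bounds Where the Integrand Smoothness Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** The error of a randomized digital net is shown to be bounded, with any prescribed probability, in terms of the $\ell^1$ norm of the discrete Walsh transform of the sampled values. The bound uses one net and holds for every sample size and every integrand with known bounds. For nets with uniformly random generators its constant is 6 in all dimensions, including infinitely many. The resulting confidence interval adapts to unknown smoothness and unknown coordinate weights, up to the optimal width $O(n^{-1})$. In contrast, no valid interval built from a fixed number of replicated means of such nets can beat the Monte Carlo rate. For integrands of bounded kurtosis the bound yields a guaranteed automatic algorithm. Under a summability condition that the algorithm need not know, its cost is of order $\varepsilon^{-4/3}$ rather than $\varepsilon^{-2}$. This order is optimal among all guaranteed algorithms, integrand by integrand, and the leading constant is determined in the limit of high confidence.

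## 1 Introduction

Quasi-Monte Carlo methods are often much more accurate than independent sampling, but their users can seldom certify this accuracy. Classical error bounds involve norms that are harder to compute than the integral. Data-based bounds are threatened by aliasing, since an integrand may look smooth on the nodes without being smooth.

Hickernell, Jiang, Liu and Owen (n.d.; 2013) gave an automatic Monte Carlo algorithm whose guarantee needs only a bound on the kurtosis. Their manuscript asks whether the same can be done for quasi-Monte Carlo, in finite or infinite dimension, and with unknown coordinate weights. It takes up two candidate error estimates, independent replication and the quasi-standard error, and leaves both analyses unfinished.

This article answers that question. Its main result is the following inequality. Let $f$ be any measurable function on $[0,1]^d$, $d\le\infty$, with integral $\mu$ and with values in an interval of length $R$. Sample $f$ on one digital net of $n=2^m$ points with uniformly random generators and shift. If $\hat\mu_n$ is the sample mean and $\tilde f(b)$ are the discrete Walsh coefficients of the data, then

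$$
\operatorname{Prob}\Bigg[\,|\hat\mu_n-\mu|\le \frac{6}{\alpha n}\Big(\sum_{b\ne0}|\tilde f(b)|+2R\Big)\Bigg]\ge 1-\alpha. \tag{1}
$$

This resembles the Koksma–Hlawka inequality, with the variation of the integrand replaced by a quantity computed from the sample in $O(n\log n)$ operations. Nothing is assumed about the true Walsh coefficients.

Section 2 reviews existing error estimates and shows that the two candidates above cannot succeed with a fixed number of replications. Section 3 proves (1), extends it to data-dependent stopping and to linearly scrambled Sobol' points, and bounds the width of the interval. Section 4 replaces boundedness by bounded kurtosis and proves matching lower bounds.

Throughout, cost means the number of function values, and nodes have infinite precision. The constants are independent of the dimension for uniformly random generators. For scrambled Sobol' points the constants obtained here grow at least exponentially with the dimension.

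## 2 Randomized Digital Nets in Practice

### 2.1 The Integration Problem and the Sampling Scheme

Identify a point of $[0,1]^d$ with the array of its binary digits. These arrays form a group $G$ under digitwise addition modulo 2, written $\oplus$. The uniform distribution on $G$ induces the uniform distribution on the cube, so integrands are treated as functions on $G$. Write $\mu=\mu(f)$ for the integral, $\sigma^2=\|f-\mu\|_2^2$ for the variance, and $\kappa=\|f-\mu\|_4^4/\sigma^4$ for the kurtosis.

A wavenumber $k$ is a digit array with finitely many nonzero entries. The Walsh functions $\phi_k(x)=(-1)^{k\cdot x}$ are an orthonormal basis of $\mathscr L_2$, and $\hat f(k)=\langle f,\phi_k\rangle$. A Walsh polynomial is a finite linear combination of them.

A *randomized digital net* with $n=2^m$ nodes consists of a random linear map $z:i\mapsto z_i$ from $\mathbb F_2^m$ to $G$ and an independent uniform shift $\Delta\in G$. Each node $X_i=z_i\oplus\Delta$ is uniformly distributed. Define

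$$
\hat\mu_n=Q(f)=\frac1n\sum_i f(X_i),\qquad \tilde f(b)=\frac1n\sum_i(-1)^{b\cdot i}f(X_i),\quad b\in\mathbb F_2^m .
$$

Parseval's identity gives $\sum_b\tilde f(b)^2=Q(f^2)$.

Each wavenumber has an alias $\nu(k)\in\mathbb F_2^m$, defined by $k\cdot z_i=\nu(k)\cdot i$ for all $i$. The map $\nu$ is linear, and its kernel is the dual net. For fixed $z$ and $f\in\mathscr L_2$, the Walsh expansion of $\tilde f(b)$ as a function of $\Delta$ is

$$
\tilde f(b)=\sum_{k:\,\nu(k)=b}\hat f(k)\phi_k(\Delta). \tag{2}
$$

The net is said to have *aliasing constant* $\Gamma\ge1$ if, for all $k\neq0$ and all $i$,

$$
\operatorname{Prob}[\nu(k)=0]\le\frac\Gamma n,\qquad \operatorname{Prob}[\nu(k)=0\mid z_i]\le\frac{2\Gamma}n\quad\text{almost surely}. \tag{3}
$$

Proposition 8 verifies (3) in two cases.

- A *uniform net* maps the basis vectors of $\mathbb F_2^m$ to independent uniform points. It has $\Gamma=1$ for every $d\le\infty$.
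- A digital $(t,m,d)$-net in base 2 with the linear scrambling of Matoušek (1998) has $\Gamma=2^{t+2d-2}$.

Uniform nets and scrambled Sobol' nets are extensible, so doubling $n$ reuses all earlier function values. Such a nested family of nets is called a *sequence*. All nets below satisfy (3). By (2) and (3),

$$
E[Q(f)-\mu(f)]^2\le \Gamma\|f\|_2^2/n. \tag{4}
$$

### 2.2 Limits of the Existing Guarantees

Owen (2025) surveys error estimation for quasi-Monte Carlo. The following results are the closest to the present one.

Hickernell and Jiménez Rugama (2016) bound the error by a multiple of the sum of $|\tilde f(b)|$ over one band of coefficients. The idea of using such a sum is theirs. Their guarantee holds on a cone of integrands whose true Walsh coefficients decay steadily, and it is this assumption that controls aliasing. Inequality (1) needs no such assumption.

Jain et al (2026) obtain intervals that are valid for all integrands with known bounds, by applying empirical Bernstein and betting inequalities to many independent replications. If one net has variance of order $n^{-\theta}$, with $1\le\theta\le3$, their analysis gives width of order $N^{-\theta/(\theta+1)}$ from $N$ function values. This is $N^{-3/4}$ in the smoothest case. Pan (2025) studies intervals formed from quantiles of replications, whose coverage is asymptotic and requires smoothness.

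Kunsch et al (2019) show that on the cone of bounded kurtosis, a cost of order $(\sigma/\varepsilon)^2\log(1/\alpha)$ is optimal for the worst integrand of a given size. That leaves open how cheaply a guaranteed algorithm can treat better integrands.

The quasi-standard error of Hickernell et al (n.d.) divides one net into $r$ blocks and applies the usual standard error formula to the block means. Their Lemma 1 identifies it as the root mean square of $r-1$ of the coefficients $\tilde f(b)$. For $r=n$ it is the ordinary Monte Carlo standard error. For fixed $r$ it can be fooled, as shown next.

### 2.3 An Example That Fools Replication

The nets in the following theorem may be independent replications, or they may be the blocks of one larger net.

**Theorem 1.** *Consider $r$ randomized digital nets of $n$ nodes each, with arbitrary dependence between them. Let $I$ be an interval computed from the $r$ sample means, the nodes, and any auxiliary random numbers. Suppose that $\operatorname{Prob}[\mu(f)\in I]\ge1-\alpha$ for every $f$ with values in $[0,1]$. If $0<\beta<1$ and $n\ge512\,\Gamma^2(r/\beta)^3$, then for every $f$ with values in $[1/4,3/4]$,*

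$$
\operatorname{Prob}\left[\operatorname{length}(I)\ge\frac{(\beta/r)^{5/2}}{400\,\Gamma\sqrt n}\right]\ge1-2\alpha-\beta .
$$

*Proof.* The construction uses the partial spreads of Dillon (1974). Choose a power of two, $q$, with $2rn/\beta\le q^2<8rn/\beta$. Put $y=\beta n/(\Gamma rq)$ and $j=\lfloor y/2\rfloor$. Then $j\le q$. The assumption on $n$ gives $y\ge8$, so $j-1\ge y/4$.

Identify the first $2\log_2q$ digits of the first coordinate with the additive group of the plane $\mathbb F_q^2$. Take $j$ distinct lines through the origin. Let $F$ be the sum of their indicators, and let $u$ be the indicator of their union. These functions differ only on the cell corresponding to the origin, which has volume $q^{-2}$. Hence

$$
\mu(F)=j/q,\qquad \mu(u)=j/q-(j-1)/q^2 .
$$

Each line is a subgroup of index $q$, so $F$ has at most $jq$ nonzero Walsh coefficients. For each net, (2) and (3) give

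$$
\operatorname{Prob}[Q(F)\neq j/q]\le\frac{\Gamma jq}n\le\frac\beta{2r},\qquad \operatorname{Prob}[Q(u)\ne Q(F)]\le\frac n{q^2}\le\frac\beta{2r}.
$$

The function $f_1=f+(u-j/q)/4$ takes values in $[0,1]$. With probability at least $1-\beta$ it has the same $r$ sample means as $f$, and so produces the same interval. With probability at least $1-2\alpha-\beta$ this common interval contains both integrals. They differ by

$$
\frac{j-1}{4q^2}\ge\frac{\beta n}{16\Gamma rq^3}\ge\frac{(\beta/r)^{5/2}}{400\,\Gamma\sqrt n}.\qquad\square
$$

Thus, with $r$ fixed, a valid interval has at least Monte Carlo width even for a constant integrand. The remedy is to use all the discrete coefficients and to replace their root mean square by their mean absolute value.

## 3 Randomized Digital Nets with Guaranteed Error Estimation

### 3.1 Bounding the Error from One Net

Let $f$ take values in an interval of length $R>0$, and define

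$$
W_n(f)=\frac1n\sum_{b\ne0}|\tilde f(b)|,\qquad \hat e_n=W_n(f)+\frac{2R}n. \tag{5}
$$

Both the error and $\hat e_n$ will be compared with one deterministic quantity. Put $g=f-\mu$, so that $|g|\le R$. For $s>0$ let

$$
T(s)=R+\sup\big\{\langle g,\psi\rangle:\ \|\psi\|_2^2\le s,\ \ |\hat\psi(k)|\le1\text{ for all }k\big\}.
$$

Rescaling $\psi$ shows that

$$
\sqrt{s/s'}\;T(s')\le T(s)\le T(s'),\qquad s\le s'. \tag{6}
$$

The supremum is the interpolation functional between $\ell^1$ and $\ell^2$, which Montgomery-Smith (1990) used to describe Rademacher sums. It is attained by thresholding, as follows.

If $g$ has at most $s$ nonzero coefficients, set $\tau=0$ and $\hat\psi(k)=\operatorname{sign}\hat g(k)$, where $\operatorname{sign}0=0$. Otherwise set

$$
\hat\psi(k)=\operatorname{sign}(\hat g(k))\min(|\hat g(k)|/\tau,\,1),
$$

where $\tau>0$ is chosen by continuity to make $\|\psi\|_2^2=s$. In both cases

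$$
g=h+\tau\psi,\qquad \hat h(k)=\operatorname{sign}(\hat g(k))\,(|\hat g(k)|-\tau)_+ .
$$

Here $h$ is a Walsh polynomial, $h$ and $\psi$ have mean zero, and $\hat\psi(k)=\operatorname{sign}\hat h(k)$ whenever $\hat h(k)\neq0$. Identities that hold almost everywhere hold almost surely at the nodes. Write

$$
A=\sum_k|\hat h(k)|,\qquad B=\tau s,\qquad \eta=\Gamma s/n .
$$

Every admissible $\psi'$ satisfies $\langle g,\psi'\rangle=\langle h,\psi'\rangle+\tau\langle\psi,\psi'\rangle\le A+B$, with equality for $\psi'=\psi$. Therefore

$$
T=T(s)=A+B+R .
$$

The first lemma bounds the error from above in terms of these quantities.

**Lemma 1.** *For every $\theta>0$ there is a random variable $U\ge0$ such that*

$$
s|\hat\mu_n-\mu|\le\theta B+U,\qquad E(U)\le\eta\Big(A+\frac B{4\theta}\Big).
$$

*Proof.* Since $|x|\le\theta+x^2/(4\theta)$, one may take $U=s|Q(h)|+BQ(\psi)^2/(4\theta)$. By (2) and (3), $E|Q(h)|\le\Gamma A/n$. By (4), $E[Q(\psi)^2]\le\eta$. $\square$

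The second lemma is the main step. It shows that aliasing is unlikely to hide $T$ from the data.

**Lemma 2.** *If $\eta\le1$, there is a random variable $Z\ge0$ such that*

$$
n\hat e_n\ge T/2-Z,\qquad E(Z)\le\eta(2A+T/8).
$$

*Proof.* Let $V=\sum_b|\tilde g(b)|$. Since $|\tilde g(0)|\le R$ and $\tilde g(b)=\tilde f(b)$ for $b\neq0$, it follows that $n\hat e_n\ge V+R$.

Test $\tilde g$ against the signs of $\tilde\psi$. Equation (2) and the identity $\phi_k(\Delta)\tilde\psi(\nu(k))=Q(\phi_k\psi)$ give

$$
V\ge\sum_b\tilde g(b)\operatorname{sign}\tilde\psi(b)=\sum_k\hat h(k)\operatorname{sign}Q(\phi_k\psi)+\tau\sum_b|\tilde\psi(b)| .
$$

If $\hat h(k)\ne0$, then $Q(\phi_k\psi)$ has mean $\operatorname{sign}\hat h(k)=\pm1$, and by (4) its variance is at most $\eta$. So its sign differs from that of $\hat h(k)$ with probability at most $\eta$. Let $A'$ be the sum of $|\hat h(k)|$ over those $k$ for which the signs differ. Then

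$$
V\ge A-2A'+\tau\sum_b|\tilde\psi(b)|,\qquad E(A')\le\eta A. \tag{7}
$$

If $B\le A+R$, then $A+R\ge T/2$, and the lemma holds with $Z=2A'$.

Suppose instead that $B>A+R$. Then $\tau>0$ and $\|\psi\|_2^2=s$. Moreover, $\psi$ cannot have tall spikes, because

$$
\|\psi\|_\infty=\|g-h\|_\infty/\tau\le(A+R)/\tau<s. \tag{8}
$$

Define

$$
\zeta=\tau\,|Q(\psi^2)-s|,\qquad D=\sum_b\big(\tilde\psi(b)^2-1\big)_+^2 .
$$

By (4) and (8), $E(\zeta^2)\le\tau^2\Gamma\|\psi\|_4^4/n\le\eta(A+R)^2$. By (8) and Proposition 9, $E(D)\le5\eta s$. Proposition 10 and Parseval's identity now give

$$
\tau\sum_b|\tilde\psi(b)|\ge\frac{\tau Q(\psi^2)}2-\frac{\tau D}{40}\ge\frac B2-\frac\zeta2-\frac{\tau D}{40}.
$$

Insert this into (7), and use $\zeta\le(A+R)+\zeta^2/(4(A+R))$. The result is $V+R\ge T/2-Z$, where

$$
Z=2A'+\frac{\zeta^2}{8(A+R)}+\frac{\tau D}{40},\qquad E(Z)\le\eta\Big(2A+\frac{A+R}8+\frac B8\Big).\qquad\square
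$$

The two lemmas combine to give the error bound. Inequality (1) is part (a) with $\Gamma=1$ and $\mathfrak C=6/\alpha$.

**Theorem 2.** *Let $f$ be measurable with values in an interval of length $R$, and let $\mathfrak C>0$ be an inflation factor.*

*(a) For every randomized digital net with aliasing constant $\Gamma$,*

$$
\operatorname{Prob}\big[|\hat\mu_n-\mu|>\mathfrak C\hat e_n\big]\le6\Gamma/\mathfrak C .
$$

*(b) For every sequence of such nets and every $\varepsilon>0$,*

$$
\operatorname{Prob}\big[\mathfrak C\hat e_n\le\varepsilon<|\hat\mu_n-\mu|\ \text{ for some }n\in\{1,2,4,\dots\}\big]\le33\Gamma/\mathfrak C .
$$

*Proof.* The case $R=0$ is trivial, so let $R>0$.

(a) Assume $\mathfrak C\ge6\Gamma$, since otherwise there is nothing to prove. Take $s=3n/(4\mathfrak C)$ and $\theta=3/16$, so that $\eta\le1/8$. If $|\hat\mu_n-\mu|>\mathfrak C\hat e_n$, then $s|\hat\mu_n-\mu|>\frac34n\hat e_n$. The two lemmas then imply

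$$
U+\tfrac34Z>\tfrac38(A+R)+\tfrac3{16}B .
$$

The left side has expectation at most

$$
\eta\left(\tfrac{83}{32}A+\tfrac{137}{96}B+\tfrac3{32}R\right)\le8\eta\left(\tfrac38(A+R)+\tfrac3{16}B\right).
$$

Markov's inequality bounds the probability by $8\eta=6\Gamma/\mathfrak C$.

(b) By (6), $T(s)/s$ is continuous and decreases from $\infty$ to $0$. Choose $s_*$ with $T(s_*)=\varepsilon s_*$. Fix $n$ and put $x=n/(\mathfrak Cs_*)$. Lemma 1 with $s=s_*$ and $\theta=1/2$ gives

$$
\operatorname{Prob}[|\hat\mu_n-\mu|>\varepsilon]\le\operatorname{Prob}[U>A+B/2+R]\le\frac{\Gamma s_*}n=\frac\Gamma{\mathfrak Cx}.
$$

If $x\le1/3$, also apply Lemma 2 with $s=9x^2s_*$. By (6), $T(s)\ge3x\varepsilon s_*=3\varepsilon n/\mathfrak C$. Hence

$$
\operatorname{Prob}[\mathfrak C\hat e_n\le\varepsilon]\le\operatorname{Prob}[Z\ge T(s)/6]\le\frac{51}4\eta\le\frac{121\,\Gamma x}{\mathfrak C}.
$$

The final bound holds trivially when $\eta>1$.

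For every $x$, the event in (b) therefore occurs at this $n$ with probability at most $(11\Gamma/\mathfrak C)\min(y,1/y)$, where $y=11x$. The values of $y$ lie in a progression $\{2^jy_0:j\in\mathbb Z\}$ with $1/2\le y_0\le1$. The sum of $\min(y,1/y)$ over that progression is $2y_0+1/y_0\le3$. $\square$

For uniform nets, the constant 6 cannot be replaced by any number below 1. To see this, let $\xi_1,\xi_2,\dots$ be the digits of the first coordinate, and take

$$
f=(-1)^{\xi_1\xi_2+\dots+\xi_{2j-1}\xi_{2j}}.
$$

This function has $4^j$ nonzero coefficients, each of modulus $2^{-j}$, so $n\hat e_n\le2^j+4$. The events $\nu(k)=0$, $k\ne0$, are pairwise independent. So with probability at least $(4^j-1)n^{-1}(1-4^j/n)$, exactly one of these coefficients is aliased with the mean, and the error is $2^{-j}$. The bound then fails for $\mathfrak C=n/(4^j+5\cdot2^j)$. Now let $n\to\infty$ and then $j\to\infty$.

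### 3.2 Width of the Interval

Smoothness plays no part in Theorem 2, but it determines the size of $W_n$. Define

$$
|f|_p=\Big(\sum_{k\ne0}|\hat f(k)|^p\Big)^{1/p},\qquad K_n(f)=\inf_h\left\{\frac{|h|_1}n+\frac{\|f-h\|_2}{\sqrt n}\right\},
$$

where the infimum runs over all Walsh polynomials. Neither quantity depends on which wavenumbers carry the large coefficients.

For coordinate weights $\gamma_j>0$ (Sloan and Woźniakowski, 1998), the unanchored Sobolev norm is

$$
\|f\|_\gamma^2=\sum_u\Big(\prod_{j\in u}\gamma_j^{-1}\Big)\Big\|\partial^u\!\int f\,\mathrm dx_{-u}\Big\|_2^2 .
$$

Here $u$ runs over finite sets of coordinates, $\partial^u$ differentiates once in each of them, and the integral is over the other coordinates.

**Theorem 3.** *For every $f\in\mathscr L_2$, $E[W_n(f)^2]\le K_n(f)^2$. Moreover:*

*(a) If $1\le p\le2$ and $|f|_p<\infty$, then $K_n(f)\le2|f|_p\,n^{-1/p}$. If also $p>1$, then $K_n(f)=o(n^{-1/p})$.*

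*(b) One has $|f|_1\le\|f\|_\gamma\prod_j(1+\gamma_j)^{1/2}$. Thus summable weights give $K_n(f)=O(\|f\|_\gamma/n)$ uniformly in $d\le\infty$.*

*(c) If $2\le d<\infty$ and $f$ is the indicator of a convex set, then $K_n(f)=O(n^{-1/2-1/(2d)})$.*

*Proof.* The functional $W_n$ is a seminorm. Equation (2) gives $W_n(h)\le|h|_1/n$, and the Cauchy–Schwarz inequality gives $W_n(f-h)^2\le Q((f-h)^2)/n$. Minkowski's inequality then proves the first claim.

(a) Let $h$ retain the mean and the coefficients of modulus greater than $\tau=|f|_pn^{-1/p}$. Then $|h|_1\le n\tau$ and $\|f-h\|_2^2\le n\tau^2$, so $K_n(f)\le2\tau$. For $p>1$, first split off finitely many terms. They contribute $O(1/n)$ and leave a remainder with arbitrarily small $|\cdot|_p$.

(b) In one variable, let $P_l$ project onto the $2^l$ Walsh functions whose wavenumbers have their last nonzero digit in position $l+1$. These span the same space as the normalized Haar functions on intervals of length $2^{-l}$. The primitives of those Haar functions have disjoint supports and norm $2^{-l}/\sqrt{12}$. Integration by parts shows that the map $g'\mapsto P_lg$ has norm at most $2^{-l}/\sqrt{12}$.

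Take tensor products of these maps, and apply the Cauchy–Schwarz inequality within each block of coefficients. The sum of $|\hat f(k)|$ over the wavenumbers involving exactly the coordinates $u$ is then at most

$$
\Big(\sum_{l\ge0}\frac{2^{-l/2}}{\sqrt{12}}\Big)^{|u|}\Big\|\partial^u\!\int f\,\mathrm dx_{-u}\Big\|_2 .
$$

The sum in parentheses equals $(2+\sqrt2)/\sqrt{12}<1$. The Cauchy–Schwarz inequality over $u$ completes the argument.

(c) Let $f_l$ be obtained by averaging $f$ over dyadic cubes of side $2^{-l}$. The boundary of the set meets $O(2^{l(d-1)})$ of these cubes, so $\|f-f_l\|_2=O(2^{-l/2})$. Since $f_l-f_{l-1}$ has at most $2^{ld}$ nonzero coefficients, $|f_l-f_{l-1}|_1=O(2^{l(d-1)/2})$. Take $h=f_l$ with $l=\lfloor m/d\rfloor$. $\square$

The interval (1) therefore has expected width $o(n^{-1/2})$ for every bounded integrand. In case (b) the width is $O(n^{-1})$, with no logarithmic factor and no knowledge of the weights. In case (c) it has the order of the error bound for scrambled nets of He and Wang (2015).

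The exponent in (a) is optimal even for algorithms that report no error bound. Following Bakhvalov (1959), assign independent random values $\pm(2n)^{1/2-1/p}$ to $2n$ equal intervals of the first coordinate. Then $|f|_p\le1$. Any $n$ function values leave at least $n$ signs unseen, and these contribute an error of order $n^{-1/p}$.

### 3.3 Meeting an Error Tolerance

The median trick (see Kunsch et al, 2019) reduces the dependence on $\alpha$ from $1/\alpha$ to $\log(1/\alpha)$. All logarithms without a subscript are natural.

**Theorem 4.** *Let the inputs be*

- *a range length $R$,*
- *an uncertainty $\alpha\in(0,1)$, and*
- *an absolute error tolerance $\varepsilon>0$.*

*Run $r=\lceil8\log(1/\alpha)\rceil$ independent sequences, with $\mathfrak C=400\Gamma$. Starting from $n=1$, double $n$ until at least $2r/3$ of the sequences satisfy $\mathfrak C\hat e_n\le\varepsilon$. Return a median $\hat\mu$ of the sample means of those sequences. Then every $f$ with values in an interval of length $R$ satisfies*

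$$
\operatorname{Prob}[|\hat\mu-\mu|\le\varepsilon]\ge1-\alpha. \tag{9}
$$

*With probability at least $1-\alpha$ the cost is at most $rn_*$, where $n_*$ is the least power of two $n$ with $\mathfrak C(4K_n(f)+2R/n)\le\varepsilon$.*

*Proof.* The algorithm terminates because $W_n\le R/\sqrt n$. Call a sequence bad if the event in Theorem 2(b) occurs for it. The sequences are bad independently, each with probability less than $1/12$. If the median misses the tolerance, at least $r/3$ of them are bad. By Hoeffding's inequality this has probability at most $\mathrm e^{-r/8}\le\alpha$.

If the algorithm continues beyond $n_*$, more than $r/3$ sequences have $W_{n_*}>4K_{n_*}(f)$. By Theorem 3 each does so with probability at most $1/16$. The same Hoeffding bound applies. $\square$

When $|f|_1<\infty$ and $\varepsilon\le R$, the cost for uniform nets is $O(r(|f|_1+R)/\varepsilon)$. Theorem 6 below shows that, for small $\alpha$ and $\varepsilon$, order $R\log(1/\alpha)/\varepsilon$ is unavoidable for every integrand.

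## 4 Randomized Digital Nets for Integrands of Bounded Kurtosis

### 4.1 Meeting the Tolerance When the Size Is Also Unknown

For $\kappa_{\max}>1$, the cone introduced by Hickernell et al is

$$
\mathscr F^{\rm kurt}=\{f\in\mathscr L_4:\ \|f-\mu\|_4^4\le\kappa_{\max}\sigma^4\}.
$$

Their algorithm uses a pilot sample to choose the final sample size. Here the pilot sample chooses a level at which to clip the integrand. Their Theorem 6 states that the sample variance $\hat v$ of $n$ independent values has variance $\sigma^4n^{-1}(\kappa-\frac{n-3}{n-1})$. In particular,

$$
\operatorname{var}(\hat v)\le\kappa_{\max}\sigma^4/n,\qquad n\ge3. \tag{10}
$$

Let $N_f(\varepsilon)$ be the least power of two $n$ with $K_n(f)\le\varepsilon$.

**Theorem 5.** *Given $\kappa_{\max}$, $\alpha$ and $\varepsilon$, proceed as follows.*

- *Draw $\lceil8\log(3/\alpha)\rceil$ independent simple random samples of size $\lceil16\kappa_{\max}\rceil$. Let $c$ be a median of their means, and let $\hat\sigma^2$ be twice a median of their variances.*
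- *Put $L=(\kappa_{\max}\hat\sigma^4/\varepsilon)^{1/3}$. Let $f_c$ be $f$ clipped to $[c-\hat\sigma-L,\ c+\hat\sigma+L]$.*
- *Apply the algorithm of Theorem 4 to $f_c$, with tolerance $\varepsilon/2$ and uncertainty $\alpha/3$.*

*The output satisfies (9) for every $f\in\mathscr F^{\rm kurt}$. With probability at least $1-\alpha$ the cost is at most*

$$
C\log(3/\alpha)\Big[\kappa_{\max}+\kappa_{\max}^{1/3}(\sigma/\varepsilon)^{4/3}+N_f(\varepsilon/C)\Big], \tag{11}
$$

*where $C$ depends only on $\Gamma$. For uniform nets $C$ is an absolute constant.*

*Proof.* The case $\sigma=0$ is immediate, so let $\sigma>0$. By (10) and Chebyshev's inequality, one sample variance misses $\sigma^2$ by more than $\sigma^2/2$ with probability at most $1/4$. One sample mean misses $\mu$ by more than $\sigma$ with probability at most $1/16$. Hoeffding's inequality then shows that, with probability at least $1-2\alpha/3$,

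$$
\sigma^2\le\hat\sigma^2\le3\sigma^2,\qquad|c-\mu|\le\sigma .
$$

On this event $|f-f_c|\le(|f-\mu|-L)_+$ and $\|f-\mu\|_4^4\le\varepsilon L^3$. For $y\ge0$ one has $(y-L)_+\le y^4/(2L^3)$ and $(y-L)_+^2\le y^4/L^2$. Therefore

$$
|\mu(f)-\mu(f_c)|\le\varepsilon/2,\qquad\|f-f_c\|_2^2\le\varepsilon L .
$$

The first inequality and Theorem 4, applied conditionally on the pilot samples, give (9).

The second inequality gives $K_n(f_c)\le K_n(f)+\sqrt{\varepsilon L/n}$. Since $R=2(\hat\sigma+L)$, the sample size in Theorem 4 satisfies

$$
n_*\le N_f(\varepsilon/C)+C(\hat\sigma+L)/\varepsilon .
$$

Finally, $L/\varepsilon=\kappa_{\max}^{1/3}(\hat\sigma/\varepsilon)^{4/3}$ and $\hat\sigma/\varepsilon\le1+(\hat\sigma/\varepsilon)^{4/3}$. Adding the cost of the pilot samples gives (11). $\square$

The guarantee covers the same integrands as the algorithm of Hickernell et al. By Theorem 3, however, the cost is $o(\varepsilon^{-2})$ for each of them. It is $O(\varepsilon^{-4/3})$ whenever $|f|_{4/3}<\infty$, which includes the weighted Sobolev spaces with summable weights in any dimension.

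### 4.2 Cost of the Best Possible Algorithm

Consider now any randomized algorithm that uses function values, with nodes and stopping time chosen adaptively. Let $\operatorname{card}(f)$ be the number of values that it uses. Call the algorithm *guaranteed* on a class if (9) holds throughout that class. The following lower bound adapts the hidden spike argument of Bahadur and Savage (1956) to each individual integrand.

**Theorem 6.** *Let $0<p<1$, and suppose that one of the following holds.*

*(a) The algorithm is guaranteed on the functions with values in $[0,R]$, $f$ is such a function, and $p>2\varepsilon/R$.*

*(b) The algorithm is guaranteed on $\mathscr F^{\rm kurt}$, $f\in\mathscr F^{\rm kurt}$ has $\sigma>0$, and*

$$
\varepsilon^4/p^3+6\sigma^2\varepsilon^2/p<(\kappa_{\max}-\kappa)\sigma^4. \tag{12}
$$

*Then $\operatorname{Prob}[\operatorname{card}(f)\le N]\le2\alpha(1-p)^{-N}$ for every $N\ge0$.*

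*Proof.* Cut the cube into $J$ equal slabs along the first coordinate. Form a random set $S$ by including each slab independently with probability $p$. For integrable $g$, the variance of $\int_Sg$ is at most $\|g\|_1$ times the largest integral of $|g|$ over a slab. Hence $\int_Sg\to p\mu(g)$ in probability as $J\to\infty$.

In case (a), obtain $f_+$ and $f_-$ by changing $f$ on $S$ to $R$ and to $0$, respectively.

In case (b), choose $\varepsilon'>\varepsilon$ that still satisfies (12), and put $f_\pm=f\pm(\varepsilon'/p)1_S$. The first four moments of $f_\pm$ converge in probability to those of $f(X)\pm(\varepsilon'/p)\xi$, where $X$ is uniform and $\xi$ is an independent Bernoulli variable with mean $p$. This limit has variance at least $\sigma^2$. Its fourth central moment is at most

$$
\kappa\sigma^4+6\sigma^2\varepsilon'^2/p+\varepsilon'^4/p^3<\kappa_{\max}\sigma^4 .
$$

Call $S$ good if $f_+$ and $f_-$ both lie in the guaranteed class and their integrals differ by more than $2\varepsilon$. In both cases $S$ is good with probability tending to one.

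Fix the random numbers of the algorithm, and suppose that it uses at most $N$ values of $f$. With probability at least $(1-p)^N$, the set $S$ misses all of those nodes. The algorithm then returns the same answer for $f_+$ and $f_-$. If $S$ is good, this answer is wrong for at least one of them. Averaging gives

$$
2\alpha\ge(1-p)^N\operatorname{Prob}[\operatorname{card}(f)\le N]-\operatorname{Prob}[S\text{ is not good}] .
$$

Let $J\to\infty$. $\square$

So the order $\varepsilon^{-4/3}$ cannot be improved for any nonconstant integrand with $\kappa<\kappa_{\max}$, however smooth. A more careful choice of the clipping level also captures the leading constant. Define

$$
\Lambda(f)=(\kappa_{\max}-\kappa)^{1/3}\sigma^{4/3}.
$$

**Theorem 7.** *Fix $\kappa_{\max}$, $d\le\infty$ and $\alpha\in(0,1/2)$. Call $f$ regular if $\sigma>0$, $\kappa<\kappa_{\max}$ and $|f|_{4/3}<\infty$. For a family of algorithms indexed by $\varepsilon$, each guaranteed on $\mathscr F^{\rm kurt}$, consider the property*

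$$
\lim_{\varepsilon\to0}\operatorname{Prob}\big[\operatorname{card}(f)\le a\,\Lambda(f)\,\varepsilon^{-4/3}\big]=1. \tag{13}
$$

*(a) If $a>\log(1/\alpha)$, there is one family that satisfies (13) for all regular $f$.*

*(b) If $a<\log(1/(2\alpha))$, no family satisfies (13) for any regular $f$.*

The ratio of the two thresholds tends to one as $\alpha\to0$.

*Proof.* (b) Assume $a\ge0$, fix $\delta>0$, and put $p=(1+\delta)\varepsilon^{4/3}/\Lambda(f)$. Condition (12) holds for small $\varepsilon$. By Theorem 6 the probability in (13) has limit superior at most $2\alpha\mathrm e^{(1+\delta)a}$. This is below one for small $\delta$.

(a) Choose $\alpha'<\alpha$ and $\delta\in(0,1)$ with $(1-\delta)^{-4/3}\log(1/\alpha')<a$. Put $\alpha''=(\alpha-\alpha')/2$ and $n_0=\lceil1/\varepsilon\rceil$. If $(\kappa_{\max}+2)n_0^{-1/3}>\alpha''$, use the algorithm of Theorem 5. Otherwise perform the following steps, drawing a fresh simple random sample in each of the first three.

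1. From $n_0$ values compute the mean $c$ and variance $\hat v$. Set $\hat\sigma^2=\hat v/(1-n_0^{-1/4})$ and $L=n_0^{1/16}\hat\sigma$.
2. From $n_0$ values compute the mean $\hat w$ of $\min(|f-c|,L)^4$. Set
$$
H=\Big(\big[(\kappa_{\max}^{1/4}+n_0^{-1/4})^4+n_0^{-1/12}\big]\hat\sigma^4-\hat w\Big)_+ .
$$
3. Draw $N=1+\lfloor\log(1/\alpha')\,H^{1/3}((1-\delta)\varepsilon)^{-4/3}\rfloor$ values. Let $M$ be the maximum of $L$ and the values of $|f-c|$ observed in this step.
4. Clip $f$ to $[c-M,c+M]$ to obtain $f_c$. Apply the algorithm of Theorem 4 to $f_c$, using uniform nets, tolerance $\delta\varepsilon$ and uncertainty $\alpha''$.

*The guarantee.* Let $f\in\mathscr F^{\rm kurt}$. By (10) and Chebyshev's inequality, the three bounds

$$
\sigma\le\hat\sigma,\qquad|c-\mu|\le n_0^{-1/4}\sigma,\qquad\big|\hat w-\mu(\min(|f-c|,L)^4)\big|\le L^4n_0^{-1/3}=n_0^{-1/12}\hat\sigma^4
$$

hold together with probability at least $1-(\kappa_{\max}+2)n_0^{-1/3}\ge1-\alpha''$. The first two give $\|f-c\|_4\le(\kappa_{\max}^{1/4}+n_0^{-1/4})\hat\sigma$. Since $(y-L)_+^4\le y^4-\min(y,L)^4$ for $y\ge0$, the three together imply

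$$
\|f-f_c\|_4^4\le\mu\big((|f-c|-L)_+^4\big)\le H .
$$

Step 3 is a tolerance limit in the sense of Wilks (1941). For any $p>0$, the set $\{|f-c|>M\}$ has volume greater than $p$ with probability at most $\mathrm e^{-pN}$. Take $p=\log(1/\alpha')/N$. Outside a further event of probability $\alpha'$, Hölder's inequality gives

$$
|\mu(f)-\mu(f_c)|\le p^{3/4}H^{1/4}\le(1-\delta)\varepsilon .
$$

Step 4 adds an error of at most $\delta\varepsilon$, except with probability $\alpha''$. This proves (9).

*The cost.* Let $f$ be regular, and understand all limits and orders in probability as $\varepsilon\to0$. Steps 1 and 2 cost $O(1/\varepsilon)$. Since $c\to\mu$, $\hat\sigma\to\sigma$ and $L\to\infty$, it follows that $H\to\Lambda(f)^3$. Hence

$$
\varepsilon^{4/3}N\to(1-\delta)^{-4/3}\log(1/\alpha')\,\Lambda(f)<a\Lambda(f).
$$

It remains to show that step 4 costs $o(\varepsilon^{-4/3})$. The maximum of $N$ independent copies of a variable with finite fourth moment is $o(N^{1/4})$, so $M=o(\varepsilon^{-1/3})$. The function $f-f_c$ tends to zero in $\mathscr L_4$ and is supported on a set of volume $O(1/N)$. Hölder's inequality therefore gives $\|f-f_c\|_2=o(\varepsilon^{1/3})$.

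Fix $x>0$, and let $n$ be the power of two in $[x\varepsilon^{-4/3},2x\varepsilon^{-4/3})$. By Theorem 3(a),

$$
K_n(f_c)+\frac Mn\le K_n(f)+\frac{\|f-f_c\|_2}{\sqrt n}+\frac Mn=o(\varepsilon).
$$

The number of sequences in step 4 does not depend on $\varepsilon$. By Theorem 3 and Markov's inequality, that step stops by sample size $n$ with probability tending to one. Since $x$ is arbitrary, (13) follows. $\square$

## 5 Questions

Several matters remain open.

- The best constant in (1) lies between 1 and 6. What is it? The inflation factor in Theorem 4 is conservative, and no numerical study of these algorithms has been made.
- Can the aliasing constant for scrambled Sobol' points be replaced by one that reflects only the important coordinates?
- Is there an analogue of (1) for suitably randomized lattices? One node of a rank-1 lattice typically determines all the others, so the second condition in (3) fails.
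- In infinite dimension, a function value may cost more when it involves more coordinates. Can $\hat e_n$ select the levels of a multilevel algorithm at optimal cost in that model?

## 6 Appendix of Auxiliary Results

The unconditional bound for scrambled nets in the first proposition is the gain coefficient bound of Pan and Owen (2023).

**Proposition 8.** *Uniform nets satisfy (3) with $\Gamma=1$. Linearly scrambled digital $(t,m,d)$-nets in base 2 satisfy (3) with $\Gamma=2^{t+2d-2}$.*

*Proof.* Fix $k\ne0$. For a uniform net, the images of any basis of $\mathbb F_2^m$ are independent and uniform. The event $\nu(k)=0$ says that $m$ independent fair bits vanish. Conditioning on $z_i$, with $i\ne0$ taken as one of the basis vectors, fixes only one of these bits. Conditioning on $z_0=0$ has no effect.

For a scrambled net, coordinate $j$ of $z_i$ has digits $\mathsf L_j\mathsf C_ji$. The $\mathsf C_j$ are the generating matrices. The $\mathsf L_j$ are independent lower triangular matrices with unit diagonal and independent fair bits below it. The net property says that initial rows of the $\mathsf C_j$, at most $m-t$ in total, are linearly independent.

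For each coordinate $j$ in which $k$ is nonzero, let $l_j$ be the position of its last nonzero digit. Then $\nu(k)$ is a linear combination of the first $l_j$ rows of these $\mathsf C_j$, in which each row $l_j$ has coefficient one. If $\sum_jl_j\le m-t$, it follows that $\nu(k)\ne0$.

Otherwise, condition on all rows of the scrambling matrices except row $l_j$ of each relevant $\mathsf L_j$. As a function of the remaining random bits, $\nu(k)$ is affine. Its rank is that of the first $l_j-1$ rows of the $\mathsf C_j$ taken together, which is at least $m-t-d+1$. Hence $\operatorname{Prob}[\nu(k)=0]\le2^{t+d-1}/n$.

Conditioning also on $z_i$ imposes at most one linear equation on each remaining row. This lowers the rank by at most $d$, so the conditional probability is at most $2^{t+2d-1}/n$. $\square$

The next proof treats $\nu$ as a hash function and expresses squared coefficients through autocorrelations. Both devices are used in Fourier sparsity testing (Gopalan et al, 2011; Yaroslavtsev and Zhou, 2019).

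**Proposition 9.** *Suppose that $\|\psi\|_2^2=s$, $\|\psi\|_\infty\le s$, and $|\hat\psi(k)|\le1$ for all $k$. If $\eta=\Gamma s/n\le1$, then*

$$
E\sum_b\big(\tilde\psi(b)^2-1\big)_+^2\le5\eta s .
$$

*Proof.* Put $u_b=\tilde\psi(b)^2$ and $v_b=E(u_b\mid z)$. By (2), $v_b=\sum_{\nu(k)=b}\hat\psi(k)^2$. Square the inequality $(u_b-1)_+\le|(v_b-1)_++(u_b-v_b)|$ and take expectations. The cross term vanishes, so

$$
E\sum_b(u_b-1)_+^2\le E\sum_b(v_b-1)_+^2+E\sum_b(u_b-v_b)^2. \tag{14}
$$

For the first sum, $\hat\psi(k)^2\le1$ implies

$$
\sum_b(v_b-1)_+^2\le\sum_k\hat\psi(k)^2(v_{\nu(k)}-1)_+\le\sum_{k\ne l}\hat\psi(k)^2\hat\psi(l)^2\,1_{\{\nu(k\oplus l)=0\}} .
$$

By (3), its expectation is at most $\Gamma s^2/n=\eta s$.

For the second sum, define $g_i(x)=\psi(x)\psi(x\oplus z_i)$. Expanding the square in $u_b$ and then averaging over $\Delta$ gives

$$
\sum_b(-1)^{b\cdot i}u_b=Q(g_i),\qquad\sum_b(-1)^{b\cdot i}v_b=\mu(g_i).
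$$

By Parseval's identity,

$$
\sum_b(u_b-v_b)^2=\frac1n\sum_i[Q(g_i)-\mu(g_i)]^2 .
$$

The function $g_i$ depends on the net only through $z_i$. So (2) and the second condition in (3) yield

$$
E[Q(g_i)-\mu(g_i)]^2=E\sum_{k\ne0}\hat g_i(k)^2\operatorname{Prob}[\nu(k)=0\mid z_i]\le\frac{2\Gamma}nE\|g_i\|_2^2 .
$$

Finally, $n^{-1}\sum_i\|g_i\|_2^2=E[Q(\psi^2)^2\mid z]$, and (4) gives

$$
E[Q(\psi^2)^2]\le s^2+\Gamma\|\psi\|_4^4/n\le(1+\eta)s^2\le2s^2 .
$$

The second expectation in (14) is therefore at most $4\Gamma s^2/n=4\eta s$. $\square$

**Proposition 10.** *For all real $x$, $\ |x|\ge x^2/2-(x^2-1)_+^2/40$.*

*Proof.* This is clear for $|x|\le2$. For $|x|=2+y$ with $y>0$, it is equivalent to

$$
y^4+8y^3+2y^2-16y+9\ge0.
$$

The inequality of arithmetic and geometric means gives $8y^3+\frac92+\frac92\ge3\cdot162^{1/3}y>16y$. $\square$

## References

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. Ann Math Statist 27:1115–1122

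Bakhvalov NS (1959) On the approximate calculation of multiple integrals. English translation (2015), J Complexity 31:502–516

Dillon JF (1974) Elementary Hadamard difference sets. PhD thesis, University of Maryland

Gopalan P, O'Donnell R, Servedio RA, Shpilka A, Wimmer K (2011) Testing Fourier dimensionality and sparsity. SIAM J Comput 40:1075–1100

He Z, Wang X (2015) On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. SIAM J Numer Anal 53:2488–2503

Hickernell FJ, Jiang L, Liu Y, Owen AB (n.d.) Monte Carlo algorithms where the integrand size is unknown. Manuscript (the theorem and lemma numbers cited above refer to this version)

Hickernell FJ, Jiang L, Liu Y, Owen AB (2013) Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2012, Springer. arXiv:1208.4318

Hickernell FJ, Jiménez Rugama LlA (2016) Reliable adaptive cubature using digital sequences. In: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2014), Springer. arXiv:1410.8615

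Jain A, Hickernell FJ, Owen AB, Sorokin AG (2026) Empirical Bernstein and betting confidence intervals for randomized quasi-Monte Carlo. arXiv:2504.18677

Kunsch RJ, Novak E, Rudolf D (2019) Solvable integration problems and optimal sample size selection. J Complexity 53:40–67

Matoušek J (1998) On the $L_2$-discrepancy for anchored boxes. J Complexity 14:527–556

Montgomery-Smith SJ (1990) The distribution of Rademacher sums. Proc Amer Math Soc 109:517–522

Owen AB (2025) Error estimation for quasi-Monte Carlo. arXiv:2501.00150

Pan Z (2025) Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138

Pan Z, Owen AB (2023) The nonzero gain coefficients of Sobol's sequences are always powers of two. J Complexity 75:101700

Sloan IH, Woźniakowski H (1998) When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? J Complexity 14:1–33

Wilks SS (1941) Determination of sample sizes for setting tolerance limits. Ann Math Statist 12:91–96

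Yaroslavtsev G, Zhou S (2019) Fast Fourier sparsity testing. arXiv:1910.05686
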